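\documentclass[11pt, oneside]{article}
\usepackage{geometry}
\usepackage{amssymb,amsmath,amsthm}
\title{Additional time dependent damping can prevent\\ energy decay for the wave equation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\Rb}{\mathbb{R}}
\newcommand{\Zb}{\mathbb{Z}}
\newcommand{\Sb}{\mathbb{S}}
\newcommand{\Eb}{\mathbb{E}}
\newcommand{\Kc}{\mathcal{K}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\Ts}{\mathsf{T}}
\newcommand{\e}{\varepsilon}
\newcommand{\p}{\partial}
\newcommand{\ra}{\rightarrow}
\newcommand{\nm}[1]{\| #1 \|}
\newcommand{\av}[1]{\langle\!\langle #1 \rangle\!\rangle}
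\newcommand{\one}{\mathbf{1}}
\newcommand{\supp}{\operatorname{supp}}
\renewcommand{\Re}{\operatorname{Re}}

\begin{document}
\maketitle

\begin{abstract}
On a closed connected manifold, any nontrivial continuous damping $a(x)\geq 0$ sends the energy of every wave to zero. It is shown that, in dimension at least two, this can be destroyed by \emph{adding} a nonnegative time dependent damping which tends uniformly to zero. The hypothesis is that a beam of geodesics, filling positive volume, receives a finite amount of damping. As a consequence, for Anosov geodesic flows and H\"older $a$, all waves decay under every bounded uniformly continuous damping $W \geq a$ if and only if the geometric control condition holds. The added damping can instead be continuous and time periodic if $a$ vanishes near a hyperbolic closed geodesic. On the round two-sphere it can tend to zero in $C^\infty$ if $a$ vanishes near the equator. In the opposite direction, decay rates are proved for time dependent damping which is bounded below on a fixed open set and is uniformly $C^2$ in space on the standard torus, or uniformly H\"older in space on an Anosov surface.
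\end{abstract}

\section{Introduction}
Throughout, $(M,g)$ is a smooth connected compact Riemannian manifold without boundary, of dimension $d \geq 2$. For $0 \leq W \in L^\infty(M\times[0,\infty))$, this paper concerns real solutions of
\begin{equation}\label{DWE}
\begin{cases}
(\p_t^2-\Delta_g+W(x,t)\p_t)u=0, \\
(u,\p_t u)|_{t=0}=(u_0,u_1)\in H^1(M)\times L^2(M).
\end{cases}
\end{equation}
Their energy and its rate of change are
$$
E(u,t)=\frac12\int_M |\nabla_g u|^2+|\p_t u|^2\,dx, \qquad \frac{d}{dt}E(u,t)=-\int_M W|\p_t u|^2\,dx.
$$
Call $W$ \emph{stabilizing} if $E(u,t)\ra0$ as $t\ra\infty$ for every solution. An open subset of $M$ satisfies the Geometric Control Condition (GCC) if it meets all geodesic segments of some fixed length.

There are two classical theorems for a continuous damping $W=a(x)$. The first is that the energy decays at a uniform exponential rate exactly when $\{a>0\}$ satisfies the GCC \cite{Ral69,RT75}. The second needs no geometry: every $a\not\equiv0$ is stabilizing \cite{Daf78}, and regular solutions decay at least logarithmically \cite{Leb96}.

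Kleinhenz \cite{Kle22,Kle23} extended the first theorem to time dependent damping in $C^0_u$, the bounded uniformly continuous functions on $M\times[0,\infty)$. In particular, when $\{a>0\}$ satisfies the GCC, every $W\in C^0_u$ with $W\geq a$ gives exponential decay. The natural next question is whether the second theorem extends as well. If $W(x,t)\geq a(x)\not\equiv0$, must the energy tend to zero?

The answer is no. For $\rho\in S^*M$ let $\gamma_\rho$ be the unit speed geodesic with initial condition $\rho$. Call a probability measure $\nu$ on $S^*M$ a \emph{beam} if, for almost every $t\geq0$, its image under $\rho\mapsto\gamma_\rho(t)$ is absolutely continuous with respect to volume on $M$. The measure $\nu$ itself may be singular. For example, a piece of a stable manifold carries a beam.

\begin{assumption}\label{beam} (Finitely damped beam)
The function $a\in L^\infty(M\times[0,\infty))$ is nonnegative, and there is a beam $\nu$ with
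$$
\kappa:=\int_{S^*M}\int_0^\infty a(\gamma_\rho(t),t)\,dt\,d\nu(\rho)<\infty.
$$
\end{assumption}

\begin{theorem}\label{main}
Suppose $a$ satisfies Assumption \ref{beam}. Let $\beta:[0,\infty)\ra[0,1]$ be continuous with $\int_0^\infty\beta\,dt=\infty$. Then there is $b\in C^\infty(M\times[0,\infty))$, with $0\leq b(x,t)\leq\beta(t)$, such that $W=a+b$ is not stabilizing.

If $\kappa=0$ and $\e\in(0,1)$, then $b$ can be chosen so that a solution with smooth initial data satisfies
\begin{equation}\label{keep}
E(u,t)\geq(1-\e)E(u,0)>0,\qquad t\geq0.
\end{equation}
\end{theorem}

\begin{remark}
The condition on $\beta$ is sharp. If $a$ is stabilizing and $\int_0^\infty\nm{b(t)}_{L^\infty}dt<\infty$, then Duhamel's formula, started at a late time, shows that $a+b$ is stabilizing.
\end{remark}

When $\beta\ra0$ the added damping belongs to $C^0_u$. This gives a converse to the result of \cite{Kle22} quoted above, in which geometric control is forced by decay alone, with no rate and no uniformity.

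\begin{corollary}\label{converse}
Let $0\leq a\in C^0(M)$.
\begin{enumerate}
\item Suppose the geodesic flow is Anosov and $a$ is H\"older continuous. Then every $W\in C^0_u$ with $W\geq a$ is stabilizing if and only if $\{a>0\}$ satisfies the GCC.
\item Suppose the sectional curvature is nonpositive, or the geodesic flow is periodic. If every $W\in C^0_u$ with $W\geq a$ is stabilizing, then every open neighborhood of $\supp a$ satisfies the GCC.
\end{enumerate}
\end{corollary}

Neither periodicity nor smoothness of the damping restores decay in general.

\begin{theorem}\label{periodic}
Suppose $0\leq a\in C^0(M)$ vanishes near a hyperbolic closed geodesic. For every $P>0$ and $\e\in(0,1)$ there is a continuous $b$, with period $P$ in time and $0\leq b\leq\e$, such that for $W=a+b$ a solution with smooth initial data satisfies \eqref{keep}.
\end{theorem}

On every $M$, the metrics with a hyperbolic closed geodesic contain a $C^2$ open and dense set \cite{Con10}. The function $a$ may equal $1$ outside an arbitrarily thin tube. For the next result set
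$$
\Sigma_W(t)=\inf_{\rho\in S^*M}\int_0^tW(\gamma_\rho(s),s)\,ds.
$$

\begin{theorem}\label{sphere}
Let $M$ be the round sphere $\Sb^2$ and suppose $0\leq a\in L^\infty(\Sb^2)$ vanishes near the equator. For every $\e\in(0,1)$ there is a smooth $b\geq0$, which tends uniformly to zero as $t\ra\infty$ together with all its space and time derivatives, such that for $W=a+b$ a solution with smooth initial data satisfies \eqref{keep}. Moreover $\Sigma_W(t)\ra\infty$.
\end{theorem}

In this example every geodesic receives an infinite amount of damping, while one wave keeps almost all of its energy. In geometries with weaker trapping, spatial regularity does restore decay, and no regularity in time is needed.

\begin{theorem}\label{decay}
Suppose $W\geq c_0>0$ on $O\times[0,\infty)$ for a nonempty open set $O\subset M$. In each of the following cases $W$ is stabilizing, and the stated bound holds with positive constants independent of $u$.
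\begin{enumerate}
\item If $M=\Rb^d/\Zb^d$ and $\sup_t\nm{W(t)}_{C^2(M)}<\infty$, then
$$E(u,t)\leq C(1+t)^{-\delta}\nm{(u_0,u_1)}^2_{H^2\times H^1}.$$
\item If $M$ is a surface with Anosov geodesic flow and $\sup_t\nm{W(t)}_{C^r(M)}<\infty$ for some $r\in(0,1)$, then
$$E(u,t)\leq Ce^{-ct^{1/3}}\nm{(u_0,u_1)}^2_{H^2\times H^1}.$$
\end{enumerate}
\end{theorem}

So on an Anosov surface, with $a\not\equiv0$, the counterexamples $W$ in Corollary \ref{converse} and Theorem \ref{periodic} cannot be made uniformly H\"older with any exponent. This paper does not treat boundaries. It also leaves open whether, on an arbitrary manifold, a single geodesic away from $\supp a$ can replace Assumption \ref{beam}.

Earlier decay results for time dependent damping mostly assume either geometric control or a special structure. Exponential decay for periodic damping under a space-time GCC is proved in \cite{LRLTT17}, and periodicity is removed in \cite{Kle22}. The closest work is \cite{Kle23}. It shows that $\Sigma_W\ra\infty$ is necessary for decay at a uniform rate, and it obtains the rate $e^{-c\Sigma_W(t)}$ for a controlling damping multiplied by an essentially decreasing factor. The lower bounds there use a different Gaussian beam for each time interval, so they do not produce a solution which fails to decay. For periodic and intermittent damping see \cite{PS19,HST12}, and for weak convergence of solutions under nonmonotone damping see \cite{Har01}. The time independent counterparts of Theorem \ref{decay} are in \cite{AL14,DJN22}.

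The constructions adapt a known principle: a slowly turning projection carries a vector along with almost no loss of norm. In physics this is Zeno dragging \cite{AV80}; see \cite{dC26} for a version with absorbing potentials. It also underlies the divergent products of projections in \cite{KP17}. The difficulty here is that the damping must be a small nonnegative multiplication operator, which is far from a projection and excites infinitely many other modes. Damping timed to the oscillation of a solution is used in \cite{GGH16} to speed up decay. For transfer of energy to high frequencies by real potentials see \cite{Mas22}.

\section{Outline of Proof}\label{outline}
Norms without a subscript are those of $L^2(M)$. Put $\Lambda=\sqrt{-\Delta_g}$ and $U=\p_tu-i\Lambda u$. Then $E(u,t)=\frac12\nm{U(t)}^2$, and \eqref{DWE} becomes
\begin{equation}\label{first}
(\p_t+i\Lambda)U+W\Re U=0.
\end{equation}
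The propagator of \eqref{first} is a real linear contraction of $L^2(M;\mathbb{C})$. Every smooth $U(0)$ with mean zero comes from smooth real data $(u_0,u_1)$.

Theorems \ref{main} and \ref{periodic} both follow from the next statement.

\begin{proposition}\label{key}
Let $a,\nu,\kappa$ be as in Assumption \ref{beam}. Let $\beta:M\times[0,\infty)\ra[0,1]$ be continuous, and assume that
$$
\underline\beta(t):=\min_{\rho\in\supp\nu}\beta(\gamma_\rho(t),t)\quad\text{satisfies}\quad\int_0^\infty\underline\beta\,dt=\infty.
$$
For every $\e>0$ there are a smooth $b$, vanishing near $t=0$ and with $0\leq b\leq\beta$, and smooth initial data of positive energy, such that for every $W$ with $b\leq W\leq a+b$,
$$
E(u,t)^{1/2}\geq(1-\sqrt\kappa-\e)E(u,0)^{1/2},\qquad t\geq0.
$$
\end{proposition}

Proposition \ref{key} is proved in Section \ref{keysection}. The idea is as follows. Take two random free waves $G_1,G_2$ which follow the beam, the second at a much higher frequency than the first. For an increasing angle $\alpha(t)$ set
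\begin{equation}\label{rot}
V=\cos\alpha\,G_1+\sin\alpha\,G_2,\qquad V^\perp=-\sin\alpha\,G_1+\cos\alpha\,G_2,
\end{equation}
so that $(\p_t+i\Lambda)V=\alpha'V^\perp$. Place the damping where $0<-\Re V/\Re V^\perp<\theta$. This is a thin layer on one side of the nodal set of the velocity. There the friction $-b\Re V$ has the sign of $\Re V^\perp$. It turns $V$ towards $V^\perp$ at a rate of order $\theta^2$, while it removes energy only at a rate of order $\theta^3$. The rest of the friction is not resonant. Thus $G_1$ is converted into $G_2$ with loss $O(\theta)$. Higher frequency waves can follow the beam for longer, and the step is repeated with a summable sequence of $\theta$.

The errors are collected by a comparison lemma in the spirit of \cite{Har89}.

\begin{lemma}\label{compare}
Let $0=t_0<t_1<\cdots\ra\infty$ and $I_k=[t_k,t_{k+1}]$. Suppose $0\leq b\leq W\leq a+b$ and $W\leq A$. Let $V$ be continuous, and smooth on each $M\times I_k$, with
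\begin{equation}\label{resid}
(\p_t+i\Lambda)V+b\Re V=R+N,\qquad R,N\in L^1_{\rm loc}([0,\infty);L^2(M)).
\end{equation}
Define $Z_k(t)=\int_{t_k}^te^{is\Lambda}N(s)\,ds$ and
\begin{equation}\label{ek}
e_k=\int_{I_k}\nm{R}\,dt+\nm{Z_k(t_{k+1})}+\Big(A\int_{I_k}\nm{Z_k}^2dt\Big)^{1/2}.
\end{equation}
Then the solution of \eqref{first} with $U(0)=V(0)$ satisfies
$$
\sup_k\nm{U(t_k)-V(t_k)}\leq\nm{a^{1/2}\Re V}_{L^2(M\times[0,\infty))}+\sum_ke_k.
$$
\end{lemma}
\begin{proof}
If $D$ solves \eqref{first} with right hand side $W_1F$, where $0\leq W_1\leq W$ and $F$ is real, then
\begin{equation}\label{absorb}
\frac{d}{dt}\nm{D}^2=-2\int_MW(\Re D)^2+2\int_MW_1F\Re D\leq\int_MW_1F^2.
\end{equation}
Now $V-U$ solves \eqref{first} with zero data and right hand side $(W-b)\Re V+R+\sum_k\one_{I_k}N$. By linearity these terms can be treated separately. For the first use \eqref{absorb}, and for the second use Duhamel's formula.

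Let $D_k$ be the response to $\one_{I_k}N$. On $I_k$ the difference $D_k-e^{-it\Lambda}Z_k$ starts from zero and has right hand side $-W\Re(e^{-it\Lambda}Z_k)$. By \eqref{absorb}, $\nm{D_k(t_{k+1})}$ is at most the sum of the last two terms in \eqref{ek}. After time $t_{k+1}$ the norm of $D_k$ does not increase.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
When $\kappa=0$, apply Proposition \ref{key} with $\e/2$. In general, choose $s$ so that times $t\geq s$ contribute at most $1/4$ to $\kappa$. Apply Proposition \ref{key} with $\e=1/4$, taking $s$ as the initial time. This gives a solution on $[s,\infty)$ whose energy stays bounded away from zero. Extend $b$ by zero and solve \eqref{DWE} backwards to $t=0$.
\end{proof}

\section{Proof of Proposition \ref{key}}\label{keysection}
Let $\sigma(x,t)^2dx$ be the image of $\nu$ under $\rho\mapsto\gamma_\rho(t)$. Choose $\sigma\geq0$ jointly measurable and equal to zero outside the closed set
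$$
\Kc=\{(\gamma_\rho(t),t);\ \rho\in\supp\nu,\ t\geq0\}.
$$
Then $\kappa=\iint a\sigma^2\,dx\,dt$. In \eqref{ek} take $A=\nm{a}_{L^\infty}+1$.

\subsection{Gaussian waves}
Let $\Phi^t$ be the Hamiltonian flow of $|\xi|_g$ on $T^*M\setminus0$. A \emph{profile} is a real $\psi\in C_c^\infty(T^*M\setminus0)$ with $\int\psi^2dx\,d\xi=1$. For a profile set
$$
f_t=\psi^2\circ\Phi^{-t},\qquad\sigma_\psi(x,t)=\Big(\int_{T_x^*M}f_t(x,\xi)\,d\xi\Big)^{1/2}.
$$
Choose $\chi\in C_c^\infty((0,\infty))$ with $\chi(|\xi|)=1$ on $\supp\psi$. The operator $Q=\chi(h\Lambda)\operatorname{Op}_h(\psi)\chi(h\Lambda)$ has finite rank. The \emph{Gaussian wave} with profile $\psi$ and scale $h$ is
$$
G(t)=(2\pi h)^{d/2}\sum_j\mathsf{g}_j\,e^{-it\Lambda}Q\phi_j.
$$
Here $\{\phi_j\}$ is an orthonormal basis of eigenfunctions of $\Lambda$, and the $\mathsf g_j$ are independent standard complex Gaussians. The wave $G$ is smooth, has spatial mean zero, and solves $(\p_t+i\Lambda)G=0$. Also $\Eb\, G(z)G(z')=0$ for all $z,z'\in M\times\Rb$.

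For $z=(x,t)$ and $w=(y,\tau)\in T_xM\times\Rb$, write $z+hw=(\exp_x(hy),t+h\tau)$. The next lemma is derived from standard semiclassical calculus in Appendix \ref{app}.

\begin{lemma}\label{gauss}
As $h\ra0$, $\Eb\big|\nm{G}-1\big|\ra0$ and, locally uniformly in $z,w,w'$,
\begin{equation}\label{cov}
\Eb\,G(z+hw)\overline{G(z+hw')}\ra\int e^{i\xi\cdot(y-y')-i|\xi|(\tau-\tau')}f_t(x,\xi)\,d\xi.
\end{equation}
For $c\in C^\infty(M\times\Rb)$ and a bounded interval $J$,
\begin{equation}\label{ray}
\Eb\Big\|\int_Je^{it\Lambda}(cG)\,dt\Big\|^2\ra\int\psi(\rho)^2\Big|\int_Jc(\gamma_\rho(t),t)\,dt\Big|^2d\rho,
\end{equation}
where $\gamma_\rho(t)$ is the base point of $\Phi^t\rho$.
\end{lemma}

On a compact subset of $\{\sigma_\psi>0\}$ and for small $h$, define
$$
X=\sqrt2\,\Re G/(\Eb|G|^2)^{1/2}.
$$
This is a smooth real Gaussian field with variance one. By \eqref{cov},
$$
\Eb\,X(z+hw)X(z+hw')\ra\int e^{i\zeta\cdot(w-w')}d\mu_z(\zeta),\qquad\zeta=(\xi,\omega),
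$$
where $\mu_z$ is a probability measure on the cone $\mathcal C=\{\omega^2=|\xi|^2\}$ whose $\xi$ marginal is absolutely continuous. Let $H_n$ be the Hermite polynomials, orthonormal for the standard Gaussian. Jointly Gaussian standard variables satisfy $\Eb H_n(X)H_n(X')=(\Eb XX')^n$, so
\begin{equation}\label{covn}
\Eb\,H_n(X(z+hw))H_n(X(z+hw'))\ra\int e^{i\zeta\cdot(w-w')}d\mu_z^{*n}(\zeta).
\end{equation}
Since $d\geq2$, every affine hyperplane is a null set for $\mu_z$. If $\zeta'\neq0$, then $\mathcal C\cap(\mathcal C-\zeta')$ lies in an affine hyperplane. Therefore
\begin{equation}\label{null}
\mu_z^{*n}\text{ vanishes on hyperplanes for }n\geq1,\qquad\mu_z^{*n}(\mathcal C)=0\text{ for }n\geq2.
\end{equation}

Two waves must have nearly the same spatial density in order to exchange their energy. This is where the definition of a beam is used.

\begin{lemma}\label{density}
For all $T,\eta>0$ there is a profile $\psi$ with $\nm{\sigma_\psi-\sigma}_{L^2(M\times[0,T])}<\eta$.
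\end{lemma}
\begin{proof}
Fix a Riemannian metric on $T^*M$. For small $r$ let $f^r$ be the $\nu$ average of the indicator functions of the balls $B(\rho,r)$, each normalized in $L^1(dx\,d\xi)$. Put $\varrho_r(x,t)=\int f^r\circ\Phi^{-t}\,d\xi$. For $t\in[0,T]$ the flow is uniformly Lipschitz near $S^*M$, so $f^r\circ\Phi^{-t}(\rho)\leq Cr^{-2d}(\Phi^t_*\nu)(B(\rho,Cr))$. Integrating over a fiber gives, for almost every $t$,
$$
\varrho_r(x,t)\leq Cr^{-d}\int_{B(x,Cr)}\sigma(x',t)^2dx'.
$$
The averaging operator on the right is bounded on $L^1$ and on $L^\infty$, uniformly in $r$. Hence the $\varrho_r$ are uniformly integrable on $M\times[0,T]$. They converge to $\sigma^2$ against continuous functions, and so also weakly in $L^1$.

By Mazur's lemma there is a finite convex combination $f$ of the $f^r$ whose spatial density is as close to $\sigma^2$ in $L^1(M\times[0,T])$ as desired. Approximate $\sqrt f$ in $L^2$ by a profile, and use $|\sigma_\psi-\sigma|^2\leq|\sigma_\psi^2-\sigma^2|$.
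\end{proof}

\subsection{Nonresonant terms}
\begin{lemma}\label{nonres}
Let $F_h$ be random fields on $M\times\Rb$ with $\sup_{h,z}\Eb|F_h(z)|^2<\infty$. Suppose that for all $z,w,w'$,
$$
\Eb\,F_h(z+hw)\overline{F_h(z+hw')}\ra\int e^{i\zeta\cdot(w-w')}dm_z(\zeta),
$$
where $m_z$ is a finite positive measure with $m_z\{\xi=0\}=m_z\{\omega=-|\xi|\}=0$. Then $\Eb\nm{\int_Je^{it\Lambda}F_h\,dt}^2\ra0$ for every bounded interval $J$.
\end{lemma}
\begin{proof}
If $\varphi\in C_c^\infty((0,\infty))$, the kernel estimates \eqref{kernel} and dominated convergence give
\begin{equation}\label{spec}
\Eb\big\langle\varphi(h\Lambda)F_h(t+h\tau),F_h(t+h\tau')\big\rangle\ra\int_M\int\varphi(|\xi|)e^{i\omega(\tau-\tau')}dm_{(x,t)}\,dx.
\end{equation}
This also holds for $\varphi=1$, and hence for $\varphi=(1-\varphi_0)^2$ with real $\varphi_0\in C_c^\infty((0,\infty))$. Because $m_z\{\xi=0\}=0$, a suitable $\varphi_0$ makes $\lim_h\Eb\nm{(1-\varphi_0(h\Lambda))F_h(t+h\tau)}^2$ arbitrarily small. So \eqref{spec} extends to $\varphi(s)=e^{i(\tau-\tau')s}$.

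For $L>0$ set
$$
F_{h,L}(t)=\frac1L\int_0^Le^{ih\tau\Lambda}F_h(t+h\tau)\,d\tau,\qquad D_L(s)=\frac1L\int_0^Le^{is\tau}d\tau.
$$
The integrals of $e^{it\Lambda}F_h$ and of $e^{it\Lambda}F_{h,L}$ over $J$ differ by endpoint terms whose root mean square norm is $O(hL)$. Thus, by Cauchy--Schwarz and \eqref{spec},
$$
\limsup_{h\ra0}\Eb\Big\|\int_Je^{it\Lambda}F_h\,dt\Big\|^2\leq|J|\int_{M\times J}\int|D_L(\omega+|\xi|)|^2dm_z\,dz.
$$
The right hand side tends to $0$ as $L\ra\infty$.
\end{proof}

By \eqref{cov}, Lemma \ref{nonres} applies to $c\overline G$ for $c\in C_c^\infty(M\times\Rb)$, since then $m_z$ is carried by $\{\omega=|\xi|>0\}$.

Now let $G_1,G_2$ be independent Gaussian waves with profiles $\psi_1,\psi_2$ and scales $h_1,h_2$. Write $\sigma_j=\sigma_{\psi_j}$, and let $X_1,X_2$ be the normalized real fields.

\begin{lemma}\label{twoscale}
Let $c\in L^2(M\times\Rb)$ have compact support in $\{\sigma_1\sigma_2>0\}$. If $m+n\geq2$, then for every bounded interval $J$,
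$$
\lim_{h_1\ra0}\limsup_{h_2\ra0}\Eb\Big\|\int_Je^{it\Lambda}\big(cH_m(X_1)H_n(X_2)\big)dt\Big\|^2=0.
$$
\end{lemma}
\begin{proof}
The expectation is at most $|J|\nm{c}_{L^2(M\times\Rb)}^2$, so $c$ may be assumed smooth. If $n=0$, use Lemma \ref{nonres} with \eqref{covn} and \eqref{null}.

If $n\geq1$, fix $h_1$ and condition on $G_1$. Then $c_1=cH_m(X_1)$ is a fixed smooth function. The conditional expectation is bounded by the integrable variable $|J|\nm{c_1}^2_{L^2(M\times\Rb)}$, so the limit in $h_2$ may be taken conditionally. For $n\geq2$ this limit is zero, again by Lemma \ref{nonres}.

There remains $n=1$, $m\geq1$. Up to an error tending to zero in mean square, $c_1X_2$ equals $c_1(G_2+\overline{G_2})/(\sqrt2\sigma_2)$. Lemma \ref{nonres} removes the term with $\overline{G_2}$. With $c_2=c/(\sqrt2\sigma_2)$, \eqref{ray} shows that the limit in $h_2$ is
$$
\int\psi_2(\rho)^2\,\Eb\Big|\int_J\big(c_2H_m(X_1)\big)(z_t)\,dt\Big|^2d\rho,\qquad z_t=(\gamma_\rho(t),t).
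$$
Fix $\rho$ and note that $z_{t+h_1\tau}=z_t+h_1\tau(\dot\gamma_\rho(t),1)$. Average over $\tau\in[0,L]$ as in the previous proof. By \eqref{covn}, the upper limit of the inner expectation as $h_1\ra0$ is at most
$$
|J|\int_J|c_2(z_t)|^2\int\big|D_L(\omega+\xi\cdot\dot\gamma_\rho(t))\big|^2d\mu_{z_t}^{*m}\,dt,
$$
where $\mu_z$ is the measure associated to $\psi_1$. This tends to zero as $L\ra\infty$, by the first part of \eqref{null}. Dominated convergence in $\rho$ finishes the proof.
\end{proof}

\subsection{Transfer of energy}
For $\theta\in(0,1)$ let $S=\{(X,Y)\in\Rb^2;\ Y\neq0,\ 0<-X/Y<\theta\}$. For independent standard Gaussians $X,Y$ put
$$
p=\Eb\,X^2\one_S(X,Y),\qquad q=-\Eb\,XY\one_S(X,Y).
$$
Then $q>0$ and $0\leq p\leq\theta q$. Since $X\one_S$ is odd,
\begin{equation}\label{chaos}
X\one_S(X,Y)=pX-qY+\mathcal N(X,Y),
\end{equation}
where $\mathcal N$ is orthogonal in Gaussian $L^2$ to all polynomials of degree at most one.

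\begin{lemma}\label{transfer}
Let $I\subset[0,\infty)$ be a compact interval. Let $\alpha\in C^\infty(I)$ go from $0$ to $\pi/2$, with $0\leq2\alpha'\leq q\underline\beta$. There is $\eta>0$ with the following property.

Suppose $\nm{\sigma_j-\sigma}_{L^2(M\times I)}<\eta$ for $j=1,2$, and define $V$ by \eqref{rot}. If $h_1$ is small enough, and $h_2$ is small enough depending on $h_1$, then there are a random measurable $b$ on $M\times I$ with $0\leq b\leq\beta$, and a decomposition \eqref{resid}, such that the error $e$ defined by \eqref{ek} on $I$ satisfies
$$
\Eb\,e\leq4\theta,\qquad\text{and}\qquad\Eb\int_{M\times I}a(\Re V)^2\leq\int_{M\times I}a\sigma^2+\theta^2.
$$
\end{lemma}
\begin{proof}
In this proof $O(\eta)$ denotes a field $F$ with $\Eb\nm{F}^2_{L^2(M\times I)}\leq C\eta^2$, where $C$ depends only on $\theta$ and $\alpha$.

The integral of $\sigma^2$ over $\{\sigma_1\sigma_2=0\}\cap(M\times I)$ is less than $2\eta^2$. So there is a compact set $\Omega\subset\{\sigma\sigma_1\sigma_2>0\}\cap(M\times I)$ for which $\tilde\sigma=\one_\Omega\sigma$ satisfies $\nm{\sigma-\tilde\sigma}_{L^2(M\times I)}<2\eta$. On $\Omega$ put
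$$
X=\cos\alpha\,X_1+\sin\alpha\,X_2,\qquad Y=-\sin\alpha\,X_1+\cos\alpha\,X_2.
$$
At each point these are independent standard Gaussians. Since $\Eb|G_j|^2\ra\sigma_j^2$ uniformly on $M\times I$, for small $h_1,h_2$ one has
\begin{equation}\label{XY}
\sqrt2\Re V=\tilde\sigma X+O(\eta),\qquad\sqrt2\Re V^\perp=\tilde\sigma Y+O(\eta).
\end{equation}
The second assertion follows from this when $\eta$ is small. Define
$$
b=\frac{2\alpha'}{q}\,\one_\Omega\,\one_S(X,Y).
$$
Because $\Omega\subset\Kc$, this satisfies $0\leq b\leq\beta$. By \eqref{chaos} and \eqref{XY},
$$
b\Re V=\frac{2p}{q}\alpha'\Re V-2\alpha'\Re V^\perp+\frac{\sqrt2\alpha'}{q}\tilde\sigma\,\mathcal N(X,Y)+O(\eta).
$$
Add $(\p_t+i\Lambda)V=\alpha'V^\perp$ and use $V^\perp-2\Re V^\perp=-\overline{V^\perp}$. Then \eqref{resid} holds with
$$
R=\frac{2p}{q}\alpha'\Re V+O(\eta),\qquad N=-\alpha'\overline{V^\perp}+\frac{\sqrt2\alpha'}{q}\tilde\sigma\,\mathcal N(X,Y).
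$$
Since $p\leq\theta q$ and $\Eb\nm{\Re V}^2\ra1/2$, it follows that $\Eb\int_I\nm R\,dt\leq\pi\theta+C\eta$. Fix $\eta$ so that also $C\eta<\theta/2$.

It remains to treat $N$. Its first term is covered by Lemma \ref{nonres}. Rotations preserve the Gaussian measure and the polynomials of degree at most one, so
$$
\mathcal N(X,Y)=\sum_{m+n\geq2}c_{mn}(t)H_m(X_1)H_n(X_2),\qquad\sum c_{mn}(t)^2\leq1.
$$
After multiplication by $\alpha'\tilde\sigma$, the terms with $m+n>K$ have expected square norm
$$
\int_{M\times I}(\alpha'\tilde\sigma)^2\sum_{m+n>K}c_{mn}(t)^2.
$$
This does not depend on $h_1,h_2$, and it tends to zero as $K\ra\infty$. Lemma \ref{twoscale} applies to each of the finitely many other terms. Hence the function $Z$ in \eqref{ek} satisfies $\lim_{h_1}\limsup_{h_2}\Eb\nm{Z(t)}^2=0$ for every $t\in I$. These expectations are uniformly bounded, so by Fatou's lemma the same holds for their integral over $I$. Therefore $\Eb\,e\leq4\theta$ for the stated range of $h_1,h_2$.
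\end{proof}

\begin{proof}[Proof of Proposition \ref{key}]
The parameters are chosen in the following order.
\begin{enumerate}
\item Take $\theta_k\in(0,1)$, $k\geq0$, with $7\sum\theta_k\leq\e$, and let $q_k$ be the corresponding values of $q$.
\item Since $\underline\beta$ is continuous and not integrable, there are times $t_0=0$, $t_{k+1}\geq t_k+1$, and smooth $\alpha_k$ going from $0$ to $\pi/2$ on $I_k$, with $0\leq2\alpha_k'\leq q_k\underline\beta$. Let $\eta_k$ be given by Lemma \ref{transfer}.
\item By Lemma \ref{density}, choose profiles with $\nm{\sigma_{\psi_k}-\sigma}_{L^2(M\times[0,t_{k+1}])}<\min_{j\leq k}\eta_j$.
\item Let $G_k$ be independent Gaussian waves with profiles $\psi_k$ and scales $h_k$. Choose $h_0,h_1,\dots$ successively, so small that $\Eb|\nm{G_k}-1|\leq\theta_k$ and that Lemma \ref{transfer} applies to the pair $(G_k,G_{k+1})$ on $I_k$.
\end{enumerate}
On $I_k$ set $V=\cos\alpha_k\,G_k+\sin\alpha_k\,G_{k+1}$, and take $b$ from Lemma \ref{transfer}. Then $V$ is continuous and $V(t_k)=G_k(t_k)$. The random variable
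$$
\mathcal E=\nm{a^{1/2}\Re V}_{L^2(M\times[0,\infty))}+\sum_ke_k+\sum_k\big|\nm{G_k}-1\big|
$$
has expectation at most $\sqrt\kappa+6\sum\theta_k$. Fix an outcome for which $\mathcal E$ obeys this bound and $G_0\neq0$.

Since $\beta$ is continuous, $b|_{M\times I_k}$ is an $L^2$ limit of smooth functions lying between $0$ and $\beta$ and vanishing near the ends of $I_k$. To see this, cut off $(b-\delta)_+$ in time and mollify. Replace $b$ by such an approximation and put the difference into $R$, increasing $e_k$ by at most $\theta_k$. Now $b$ is smooth and $\mathcal E\leq\sqrt\kappa+\e$.

Take $U(0)=G_0(0)$ and let $\delta_0=|\nm{G_0}-1|$. For $k\geq1$, Lemma \ref{compare} gives
$$
\nm{U(t_k)}\geq1-\mathcal E+\delta_0\geq(1-\mathcal E)(1+\delta_0).
$$
There is nothing to prove if $\mathcal E\geq1$. Otherwise the right hand side is at least $(1-\mathcal E)\nm{U(0)}$. The energy is nonincreasing and $t_k\ra\infty$, so this bound holds at all times.
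\end{proof}

\section{Proof of Corollary \ref{converse} and Theorem \ref{periodic}}
Let $\pi:S^*M\ra M$ be the projection. For the stable manifold theorem see \cite{KH95}.

\begin{lemma}\label{stable}
Let $\Sc\subset S^*M$ be a local weak stable manifold of an Anosov geodesic flow, or of a hyperbolic closed orbit. For each $\rho\in\Sc$, the differential of $\pi\circ\Phi^t|_\Sc$ at $\rho$ is invertible for all $t$ outside a discrete set. Every absolutely continuous probability measure on $\Sc$ is a beam.
\end{lemma}
\begin{proof}
The space $T_\rho\Sc$ is spanned by the flow direction and a $(d-1)$ dimensional space of Jacobi fields $J$ with $(J,J')\ra0$ as $t\ra\infty$. These fields are normal to the geodesic, and their Wronskians vanish. So if $J(t_0)=0$, then $J'(t_0)$ is orthogonal to the values at $t_0$ of all the fields. It follows that the determinant of a basis of the fields vanishes at $t_0$ to the finite order $\dim\{J;\,J(t_0)=0\}$. This proves the first claim. By Fubini's theorem, for almost every $t$ the map $\pi\circ\Phi^t|_\Sc$ is a local diffeomorphism at almost every point, which gives the second.
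\end{proof}

\begin{proof}[Proof of Corollary \ref{converse}]
If $\{a>0\}$ satisfies the GCC, then the long time averages of any $W\geq a$ along geodesics are bounded below, uniformly in the geodesic and the starting time. For $W\in C^0_u$ this implies exponential decay \cite[Theorem 1.1]{Kle22}.

For the other implications it is enough to verify Assumption \ref{beam} when the GCC fails, and then apply Theorem \ref{main} with $\beta=(1+t)^{-1}$. By compactness, an open set which fails the GCC is avoided by some complete geodesic $\gamma$.

In case 1, $a$ vanishes on $\gamma$. Take a beam on a local weak stable manifold of $\gamma$. Its geodesics approach $\gamma$ at a uniform exponential rate. As $a$ is H\"older, $\kappa<\infty$.

In case 2, $\gamma$ stays at distance more than some $r>0$ from $\supp a$. If the flow is periodic, normalized Liouville measure on a small ball about the initial condition of $\gamma$ is a beam with $\kappa=0$. If the curvature is nonpositive, lift $\gamma$ to a geodesic $\tilde\gamma$ of the universal cover. Its Busemann function is $C^2$ \cite{HI77}. The negative gradient flow consists of $C^1$ diffeomorphisms, and its trajectories are the unit speed geodesics asymptotic to $\tilde\gamma$. Their distance to $\tilde\gamma(t)$ is convex and bounded for $t\geq0$, hence nonincreasing. Distribute their starting points uniformly in $B(\tilde\gamma(0),r)$ and project to $M$. This is a beam with $\kappa=0$.
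\end{proof}

For Theorem \ref{periodic}, the point is that a beam spiraling onto a closed geodesic keeps visiting new parts of $M$. Each stage of the construction can therefore be repeated periodically without disturbing the others.

\begin{proof}[Proof of Theorem \ref{periodic}]
Let $\gamma$ be the geodesic, $\Gamma\subset S^*M$ its orbit and $\ell$ its least period. Let $\Sc$ be a compact, forward invariant neighborhood of $\Gamma$ in its stable manifold, with $a=0$ on $\pi\Sc$.

The curve $\gamma$ has finitely many self intersections. By Lemma \ref{stable} there is $\rho_0\in\Gamma$, over a simple point of $\gamma$, at which $\pi|_\Sc$ is a local diffeomorphism. After shrinking $\Sc$, there is an open ball $B$ about $\pi\rho_0$ such that
\begin{equation}\label{inj}
\pi\text{ is injective on }\Sc\cap\pi^{-1}B.
\end{equation}
Let $D\subset\Sc\setminus\Gamma$ be a small closed ball close to $\rho_0$. Then $\Phi^tD$ stays close to $\Phi^t\rho_0$ for $t\geq0$. So, for some $\ell'\in(0,\ell)$,
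$$
\pi\Phi^tD\subset B\quad\text{for }t\in J_n=[n\ell,n\ell+\ell'],\ n\geq1.
$$
The center of $D$ is not periodic and $\Phi^t\Sc$ converges uniformly to $\Gamma$. Hence, after shrinking $D$, also $\Phi^tD\cap D=\emptyset$ for $|t|\geq P$.

Let $\nu$ be normalized volume on $D$, which is a beam. Define $\Kc$ as in Section \ref{keysection}, put $K_n=\Kc\cap(M\times J_n)$, and let $\Ts(x,t)=(x,t+P)$. If $(x,t)\in K_n$ and $(x,t')\in\Kc$, then \eqref{inj} gives $\Phi^tD\cap\Phi^{t'}D\neq\emptyset$, so $|t-t'|<P$. Thus $K_n$ is disjoint from $\Ts^j\Kc$ for $j\neq0$. By \eqref{inj}, $K_n$ is also disjoint from $\gamma\times\Rb$, which $\Kc$ approaches as $t\ra\infty$. It follows that there is $r_n\in(0,1)$ with
$$
\operatorname{dist}\Big(K_n,\ \bigcup_{j\neq0}\Ts^j\Kc\cup\bigcup_{m\neq n}K_m\Big)\geq3r_n.
$$
Choose continuous $\chi_n:M\times\Rb\ra[0,1]$, equal to $1$ on $K_n$ and supported within distance $r_n$ of $K_n$. The functions $\chi_n\circ\Ts^j$ have pairwise disjoint supports, and those with $j\neq0$ vanish on $\Kc$. Set
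$$
\beta=\sum_{n\geq1}\frac{\e}{n}\chi_n,\qquad\bar a=a+\sum_{j\neq0}\beta\circ\Ts^j.
$$
Then $\int\underline\beta\,dt=\infty$, and $\bar a$ satisfies Assumption \ref{beam} with $\kappa=0$. Let $b_0$ be given by Proposition \ref{key} for $\bar a$, $\beta$ and $\e/2$, extended by zero to $t<0$. Define $b=\sum_{j\in\Zb}b_0\circ\Ts^j$.

This function is periodic and $0\leq b\leq\e$. Its part on the translates of $\supp\chi_n$ is continuous and at most $\e/n$. These parts have disjoint supports, so their sum converges uniformly and $b$ is continuous. Finally $b_0\leq a+b\leq\bar a+b_0$, so Proposition \ref{key} gives \eqref{keep}.
\end{proof}

\section{Proof of Theorem \ref{sphere}}
On the sphere the Gaussian waves can be replaced by eigenfunctions which are exponentially small on $\supp a$. This leaves enough time to carry out each transfer with a damping that is small in $C^\infty$.

Choose primes $n_k$ with $2n_k<n_{k+1}<4n_k$ and $n_0$ large. On $\Sb^2\subset\Rb^3$ let
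$$
G_k=c_k(x_1+ix_2)^{n_k}e^{-i\lambda_kt},\qquad\lambda_k=\sqrt{n_k(n_k+1)},
$$
where $c_k\simeq n_k^{1/4}$ is such that $\nm{G_k}=1$. Let $I_k$ have length $T_k=e^{\sqrt{n_k}}$. Fix a smooth nondecreasing $\alpha_*$, equal to $0$ near $0$ and to $\pi/2$ near $1$. On $I_k$ define $V,V^\perp$ by \eqref{rot}, with the pair $(G_k,G_{k+1})$ and $\alpha=\alpha_*((t-t_k)/T_k)$.

Fix $k$ and write $n,n',\lambda,\lambda',T$ for $n_k,n_{k+1},\lambda_k,\lambda_{k+1},T_k$. All constants are independent of $k$ and $n_0$. For $j\in\Zb^2$ put $\omega_j=j_1\lambda+j_2\lambda'$ and $|j|=\max(|j_1|,|j_2|)$.

\begin{lemma}\label{gap}
Let $0<|j|\leq n$. Then $\omega_j$ is an eigenvalue of $\Lambda$ only for $j=(1,0)$ and $j=(0,1)$. Every eigenvalue different from $\omega_j$ is at distance at least $cn^{-14}$ from $\omega_j$.
\end{lemma}
\begin{proof}
The eigenvalues are $\sqrt{l(l+1)}$, $l\geq0$. The prime $n'$ divides $(\lambda\lambda')^2$ exactly once, so $\omega_j^2$ is irrational if $j_1j_2\neq0$. If $j=(m,0)$ with $2\leq m\leq n$, then $\omega_j^2=l(l+1)$ would give
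$$
(2l+1)^2=m^2(2n+1)^2-(m^2-1).
$$
But the right hand side lies strictly between two consecutive squares. The case $j=(0,m)$ is the same, and negative $m$ gives $\omega_j<0$.

A nonzero difference $\omega_j-\sqrt{l(l+1)}$ is an algebraic integer of degree at most $8$. If its modulus is at most $1$, then its conjugates are $O(n^2)$. The product of all the conjugates is a nonzero integer, which gives the bound.
\end{proof}

\begin{proof}[Proof of Theorem \ref{sphere}]
\emph{Step 1: the damping which transfers energy.} Let $\phi$ be the longitude and $\vartheta=(n\phi-\lambda t,\,n'\phi-\lambda't)$. Then $G_k=r_1(x_3)e^{i\vartheta_1}$ and $G_{k+1}=r_2(x_3)e^{i\vartheta_2}$, with $0\leq r_1,r_2\leq Cn^{1/4}$. On the band $|x_3|\leq n^{-1/2}$ one has $r_1,r_2\geq c_*n^{1/4}$ for some $c_*>0$.

Regard $X=\Re V$ and $Y=\Re V^\perp$ as functions of the independent variables $\alpha$, $x_3$ and $\vartheta\in(\Rb/2\pi\Zb)^2$. Let $\av{\cdot}$ denote the integral over $\Sb^2$ of the mean over $\vartheta$. Fix a nonzero even $w\in C_c^\infty(\Rb^2;[0,1])$, supported in $\{0<-X/Y<1,\ X^2+Y^2<c_*^2\}$. With $\theta=n^{-1/6}$ set
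$$
B=w(n^{-1/4}X/\theta,\,n^{-1/4}Y),\qquad p(\alpha)=\av{BX^2},\qquad q(\alpha)=-\av{BXY}.
$$
As before $0\leq p\leq\theta q$. At a point of the band, the distribution of $n^{-1/4}(X,Y)$ for uniform $\vartheta$ is a rotated product of two arcsine laws. Its density is bounded below on the disc of radius $c_*$. The band has area comparable to $n^{-1/2}$, so $q\geq c\theta^2$. Define $b_1=\alpha'B/q(\alpha)$.

\emph{Step 2: the error.} Expand $F=BX/q=\sum_jF_j(\alpha,x_3)e^{ij\cdot\vartheta}$. The function $F$ is even in each of $\vartheta_1,\vartheta_2$. It changes sign under translation by $(\pi,\pi)$, so $F_0=0$. Its third derivatives in $\vartheta$ are bounded by $C\theta^{-5}(r_1+r_2)$, so
$$
\sum_{|j|>n}\nm{F_j}\leq C\theta^{-5}n^{-1}=C\theta.
$$
Up to a scalar, $G_k$ is the only spherical harmonic of degree $n$ with angular momentum $n$. So the projection of $F_{(1,0)}e^{i\vartheta_1}$ onto $\ker(\Lambda-\lambda)$ is $\av{Fr_1\cos\vartheta_1}G_k$, and similarly for $j=(0,1)$. These two projections add up to
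$$
\av{FX}V+\av{FY}V^\perp=\frac pqV-V^\perp.
$$
Since $b_1\Re V=\alpha'F$, the term $-\alpha'V^\perp$ cancels $(\p_t+i\Lambda)V$. Thus \eqref{resid} holds for $b_1$ with
$$
R=\alpha'\frac pqV+\alpha'\sum_{|j|>n}F_je^{ij\cdot\vartheta},\qquad N=\alpha'\sum_{0<|j|\leq n}e^{-i\omega_jt}\Psi_j(\alpha).
$$
Here $\nm{\Psi_j}+\nm{\p_\alpha\Psi_j}\leq n^C$, and $\Psi_j$ is orthogonal to $\ker(\Lambda-\omega_j)$ by Lemma \ref{gap}. One integration by parts in time, using the gap in Lemma \ref{gap}, gives $\nm{Z_k(t)}\leq n^C/T$. With $A=\nm a_{L^\infty}+1$ it follows that
$$
e_k\leq C\theta+Cn^CT^{-1/2}\leq Cn^{-1/6}.
$$

\emph{Step 3: damping every geodesic.} Take $\chi\in C_c^\infty((-2,2);[0,1])$ equal to $1$ on $[-1,1]$, and put $b_2=n^6\alpha'\chi(n^4X)$. Since $a$ vanishes near the equator,
\begin{equation}\label{b2}
\int_{\Sb^2\times I_k}(a+b_2)X^2\leq CTe^{-cn}+Cn^{-2}\leq Cn^{-2}.
\end{equation}
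Both $\lambda$ and $\lambda'$ are close to $\Zb+\frac12$. Hence the polynomial
$$
\sum_{m=0}^4d_mz^m=(z^2-2z\cos2\pi\lambda+1)(z^2-2z\cos2\pi\lambda'+1)
$$
has positive coefficients, and $d_0=1$. By the choice of its roots, $\sum_md_mX(x,t+2\pi m)=O(n^{1/4}/T)$.

Every geodesic $\gamma$ has period $2\pi$. So $X(\gamma(t),t)$ cannot keep one sign and stay larger than $n^{-4}/2$ in modulus on a subinterval of $I_k$ of length $8\pi$. Its derivative is $O(n^{5/4})$. Each such subinterval therefore contains a set of measure at least $cn^{-21/4}$ on which $|X(\gamma(t),t)|\leq n^{-4}$. Since $\alpha'\geq c/T$ on an interval of length $cT$,
$$
\int_{I_k}b_2(\gamma(t),t)\,dt\geq cn^{3/4}\geq1.
$$

\emph{Step 4: conclusion.} Let $b=b_1+b_2$ on each $I_k$. It vanishes near the times $t_k$, and for every $m$
$$
\nm{b}_{C^m(\Sb^2\times I_k)}\leq C_mn_k^{C_m}e^{-\sqrt{n_k}}.
$$
So $b$ is smooth, tends to zero with all derivatives, and is at most $1$ when $n_0$ is large. By Step 3, $\Sigma_W(t_k)\geq k$. Apply Lemma \ref{compare} with $b_1$ and $a+b_2$ in place of $b$ and $a$. By Step 2 and \eqref{b2}, $\sup_k\nm{U(t_k)-G_k(t_k)}\leq Cn_0^{-1/6}$. This gives \eqref{keep} for large $n_0$.
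\end{proof}

\section{Proof of Theorem \ref{decay}}
The proof weighs an integrated decay estimate, which is weaker at high frequencies, against a bound on how fast the frequency can grow. Write $E(t)=E(u,t)$. Let $m(s)=1+s$ in case 1 and $m(s)=\log(2+s)$ in case 2. Let $2\tau_0$ be the first positive eigenvalue of $\Lambda$. Then, for $z\in H^2(M)$ and real $|\tau|\geq\tau_0$,
\begin{equation}\label{resolvent}
\nm z\leq C\nm z_{L^2(O)}+C\frac{m(|\tau|)}{|\tau|}\nm{(\Delta_g+\tau^2)z}.
\end{equation}
In case 1 this follows from the observability inequality $\nm z^2\leq C\int_0^1\nm{e^{is\Delta_g}z}^2_{L^2(O)}ds$, see \cite{AM14}, because $\nm{e^{is\Delta_g}z-e^{-is\tau^2}z}\leq s\nm{(\Delta_g+\tau^2)z}$. In case 2 it is \cite[Theorem 2]{DJN22} for large $|\tau|$, and it follows from elliptic unique continuation for bounded $\tau$.

\begin{lemma}\label{integrated}
For all $t\geq0$, $\int_t^\infty\nm{m(\Lambda)^{-1}U(s)}^2ds\leq CE(t)$.
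\end{lemma}
\begin{proof}
Let $T>t+1$. Take $\chi\in C_c^\infty((t,T+1))$ equal to $1$ on $[t+1,T]$, with $C^2$ norm bounded independently of $t,T$. Let $\Pi$ be the projection orthogonal to the constants, and set $v=\chi\p_tu+\chi'\Pi u$. Then $\Pi v=\p_t(\chi\Pi u)$ and
$$
\p_tv-\Delta_g(\chi u)=F:=-\chi W\p_tu+\chi'(1+\Pi)\p_tu+\chi''\Pi u.
$$
Take Fourier transforms in time and put $\mathcal D(\tau)=\nm{\hat F(\tau)}+\nm{\hat v(\tau)}_{L^2(O)}$. The energy identity, the bounds on $W$ and Poincar\'e's inequality give $\int\mathcal D^2d\tau\leq CE(t)$.

For $\tau\neq0$ let $z=\hat v/(i\tau)$. Then $(\Lambda^2-\tau^2)z=\hat F$. The function $v-i\Lambda(\chi u)$ equals $U$ on $[t+1,T]$, and its transform is $i(\tau-\Lambda)z$. The claim is that
$$
\nm{m(\Lambda)^{-1}(\tau-\Lambda)z}\leq C\mathcal D(\tau).
$$
If $|\tau|\leq\tau_0$, then $\nm{\Pi z}_{H^2}\leq C\nm{\hat F}$, and the mean of $\tau z$ is bounded by $C(\nm{\hat v}_{L^2(O)}+\nm{\Pi z})$. If $|\tau|\geq\tau_0$, then \eqref{resolvent} gives $\nm{\tau z}\leq Cm(|\tau|)\mathcal D$, which handles the spectral range $|\tau|/2\leq\Lambda\leq2|\tau|$. Outside that range $(\tau-\Lambda)z=-(\tau+\Lambda)^{-1}\hat F$ and $|\tau+\Lambda|\geq\tau_0/2$. This proves the claim.

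Now apply Plancherel's theorem and let $T\ra\infty$. The interval $[t,t+1]$ contributes at most $CE(t)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{decay}]
By density it suffices to prove the rates. Normalize $\nm{(u_0,u_1)}_{H^2\times H^1}=1$.

\emph{Case 1.} Integration by parts gives
$$
\frac{d}{dt}\nm{\Lambda U}^2=-2\int_MW|\nabla_g\p_tu|^2+\int_M(\Delta_gW)|\p_tu|^2\leq CE(t).
$$
So $\nm{m(\Lambda)U}\leq Cy$, where $y(t)=(1+\int_0^tE)^{1/2}$. Since $2E\leq\nm{m(\Lambda)U}\nm{m(\Lambda)^{-1}U}$, it follows that $y'=E/(2y)\leq C\nm{m(\Lambda)^{-1}U}$. By Lemma \ref{integrated},
$$
\int_t^\infty y'(s)^2ds\leq Cy(t)y'(t).
$$
For $0<\delta\leq1/2$ and $L>0$ let $J=\int_0^\infty(1+\min(t,L))^\delta y'^2dt$, which is finite. Fubini's theorem gives
$$
J\leq C+C\delta\int_0^L(1+t)^{\delta-1}yy'\,dt\leq C+C\delta(1+J).
$$
The last step uses Cauchy--Schwarz and Hardy's inequality $\int_0^L(1+t)^{\delta-2}y^2dt\leq C(1+J)$. The constants do not depend on $\delta$ or $L$. For small $\delta$, absorb the last term and let $L\ra\infty$ to get $\int_0^\infty(1+t)^\delta y'^2dt\leq C$. By Cauchy--Schwarz, $y(t)^2\leq C(1+t)^{1-\delta}$. Since $E$ is nonincreasing, $tE(t)\leq y(t)^2$, which gives the rate.

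\emph{Case 2.} Fix $0<s<r$. Gaussian bounds for the heat kernel and Schur's test give $\nm{[e^{\tau\Delta_g},W]}_{L^2\ra L^2}\leq C\min(1,\tau^{r/2})$. As $\Lambda^s=c_s\int_0^\infty(1-e^{\tau\Delta_g})\tau^{-1-s/2}d\tau$, the commutator $[\Lambda^s,W]$ is bounded on $L^2$, uniformly in time. Applying $\Lambda^s$ to \eqref{first} and using Duhamel's formula gives $\nm{\Lambda^sU(t)}\leq C(1+t)$.

Fix $t\geq1$ and split $U$ at a frequency $\lambda\geq2$. For $t'\leq t$,
$$
E(t')\leq C(\log\lambda)^2\nm{m(\Lambda)^{-1}U(t')}^2+Ct^2\lambda^{-2s}.
$$
Average this over an interval $[t',t'+L]\subset[0,t]$, where $L=C_1(\log\lambda)^2$ and $C_1$ is large. By Lemma \ref{integrated},
$$
E(t'+L)\leq\tfrac12E(t')+Ct^2\lambda^{-2s}.
$$
Iteration gives $E(t)\leq C2^{-t/L}+Ct^2\lambda^{-2s}$. Choose $\log\lambda=t^{1/3}$.
\end{proof}

\appendix
\section{Semiclassical Facts}\label{app}
Let $\Psi_c$ denote the semiclassical pseudodifferential operators which are compactly microlocalized in $T^*M\setminus0$. The following facts are standard; see \cite[Chapters 14 and 15]{Zwo12}.
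\begin{enumerate}
\item If $\varphi\in C_c^\infty((0,\infty))$, then $\varphi(h\Lambda)\in\Psi_c$, with principal symbol $\varphi(|\xi|)$.
\item If $B\in\Psi_c$ has principal symbol $s$, then $e^{it\Lambda}Be^{-it\Lambda}\in\Psi_c$ has principal symbol $s\circ\Phi^t$, locally uniformly in $t$.
\item The kernel $K_B$ of such an operator satisfies, locally uniformly in $x,y,y'$,
\begin{equation}\label{kernel}
\begin{gathered}
|K_B(x,x')|\leq Ch^{-d}\big(1+\operatorname{dist}(x,x')/h\big)^{-d-1},\\
(2\pi h)^dK_B(\exp_x(hy),\exp_x(hy'))\ra\int e^{i\xi\cdot(y-y')}s(x,\xi)\,d\xi.
\end{gathered}
\end{equation}
Applied to $BB^*$, this gives $(2\pi h)^d\nm B_{HS}^2\ra\int|s|^2dx\,d\xi$ for the Hilbert--Schmidt norm.
\end{enumerate}

\begin{proof}[Proof of Lemma \ref{gauss}]
The variable $\nm G^2$ has mean $(2\pi h)^d\nm Q_{HS}^2\ra1$ and variance $(2\pi h)^{2d}\nm{Q^*Q}_{HS}^2=O(h^d)$. This proves the first assertion.

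The left hand side of \eqref{cov} is $(2\pi h)^d$ times a value of the kernel of
$$
e^{-ih\tau\Lambda}\big(e^{-it\Lambda}QQ^*e^{it\Lambda}\big)e^{ih\tau'\Lambda}.
$$
Because of the cutoffs in $Q$, the outer factors can be replaced by compactly supported functions of $h\Lambda$. So this operator lies in $\Psi_c$ and has principal symbol $e^{-i(\tau-\tau')|\xi|}f_t$. Now \eqref{kernel} gives \eqref{cov}.

Finally, the left hand side of \eqref{ray} is $(2\pi h)^d\nm B_{HS}^2$ for $B=\int_Je^{it\Lambda}c(t)e^{-it\Lambda}Q\,dt$. This operator lies in $\Psi_c$ and has principal symbol $\psi(\rho)\int_Jc(\gamma_\rho(t),t)\,dt$.
\end{proof}

\end{document}
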